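\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode,float}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\vt}{\vartheta}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Veff}{V_{\mathrm{eff}}}
\newcommand{\Vmix}{V_{\mathrm{mix}}}
\newcommand{\Vipw}{V_{\mathrm{IPW}}}
\newcommand{\gipw}{g_{\mathrm{IPW}}}
\newcommand{\geff}{g_{\mathrm{eff}}}
\newcommand{\peff}{\varphi_{\mathrm{eff}}}

\begin{document}

\title{\bf Mixing Samples Adaptively to Attain Efficiency under Weak Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In observational studies, weak overlap makes inverse probability weighting (IPW) imprecise. Jang, Kim and Lee (2024) proposed fitting the propensity score on a mixture of the treated and control samples. Their main theorem gives asymptotic normality of the resulting Mixed IPW (MIPW) estimator, and they asked for a mixing strategy that provably outperforms standard estimators. We answer this question in three steps. First, we show that no fixed strategy improves on IPW for all outcomes. Second, we determine the smallest asymptotic variance that MIPW can approach with covariate-dependent mixing. For continuous covariates it equals the semiparametric bound exactly when one explicit function changes sign only across a hyperplane. A variant, \textit{crossover mixing}, removes this restriction. Third, we construct an adaptive estimator that attains these variances and has valid Wald intervals. Under a nondegeneracy condition it attains the efficiency bound of the parametric propensity score model, which is generally below Hahn's bound. It uses ordinary weights from that model and needs no outcome model, outcome smoothness or strict overlap. Its only overlap requirement is a second moment condition. That condition is necessary for root-$N$ normality of MIPW, and no estimator can replace it by finiteness of the efficiency bound. In a Gaussian design, the gain over optimally tuned MIPW can grow without limit as overlap weakens.
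\end{abstract}

\section{Introduction}

Weighting by the propensity score (Rosenbaum and Rubin, 1983) is a standard way to estimate the average treatment effect on the treated (ATT). Its precision depends on overlap. When some control units have propensity scores near one, their weights dominate the estimate. In severe cases the root-$N$ rate and the normal limit are lost (Khan and Tamer, 2010; Ma and Wang, 2020).

Several remedies are available. Trimming (Crump et al., 2009) and overlap weighting (Li et al., 2018) change the target population. Thresholded doubly robust estimators keep the target but need rates of convergence for an outcome regression (Dorn, 2025). Other methods change how the propensity score is fitted. These include entropy balancing (Hainmueller, 2012), the covariate balancing propensity score (Imai and Ratkovic, 2014), tailored loss functions (Zhao, 2019) and weighted score equations (Katsumata, 2020).

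Jang, Kim and Lee (2024), hereafter JKL, introduced \textit{mixing}, a relative of the mixture density ratios of Yamada et al.\ (2013). A fraction $\delta$ of the treated group is replaced by controls before the model is fitted. Their Theorem 4 states that the resulting MIPW estimator is asymptotically normal, and their simulations show substantial gains over IPW. Their Section 6.1 leaves two problems open. One is an efficiency guarantee for this simple strategy. The other is a more general strategy that is provably better than standard estimators.

The benchmarks for the second problem are known. Hahn (1998) derived the efficiency bound for an unrestricted propensity score. Under suitable conditions it is attained by sieve weighting (Hirano et al., 2003) and by augmented estimators (Chernozhukov et al., 2018; Hirshberg and Wager, 2021). Fan et al.\ (2021) make IPW efficient by balancing functions that span the outcome regressions, exactly or through a sieve. When the propensity score is parametric, as in JKL, the bound for the ATT is generally smaller than Hahn's (Chen et al., 2008; Kono, 2023). Chen et al.\ (2008) attain the smaller bound under smoothness conditions, and Shu and Tan (2018) attain it under correct parametric outcome models. Both use fitted outcome regressions.

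In this article, we settle both problems. The guarantee sought in the first cannot hold: a fixed strategy that beats IPW for one outcome is arbitrarily worse for another (Proposition~\ref{prop:nfl}). For the second, we compute the exact efficiency limits of mixing (Theorem~\ref{thm:bounds}) and attain them with a data-driven strategy (Theorem~\ref{thm:main}, our main result).

This strengthens earlier results in three respects. First, the adaptive estimator is asymptotically at least as precise as IPW and as MIPW with any $\delta$, whatever the outcome distribution. Second, under a nondegeneracy condition it attains the smaller of the two efficiency bounds, although it only changes the fitted value of the original propensity score parameter. The outcome regressions may be arbitrary measurable functions with the required moments, and the weights may be unbounded. We know of no earlier attainment result under these conditions. Third, the moment condition is sharp, both for MIPW (Theorem~\ref{thm:fixed}) and for arbitrary estimators (Theorem~\ref{thm:sharp}). The two benchmark bounds are not ours. Nor is the geometry of influence functions that we use (Robins et al., 1994), or the idea of tuning a nuisance fit by minimizing an estimated variance (Rubin and van der Laan, 2008; Cao et al., 2009).

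Section 2 gives the notation and benchmarks. Section 3 develops the theory of mixing and the adaptive algorithm. Section 4 evaluates the gain in a Gaussian design, and Section 5 concludes. All proofs are in the Supplementary Materials that follow the main text.

\section{Preliminaries}

\subsection{Notations and Problem Setup}

We observe $N$ independent copies of $(Y,Z,X)$, where $X\in\mathbb R^p$, $Z\in\{0,1\}$ and $Y=Y(Z)$. Write $\PN$ for the sample average, and set
\[
e(x)=P(Z=1\mid X=x),\qquad r=\frac{e}{1-e},\qquad \pi=P(Z=1),\qquad \rho=\frac{\pi}{1-\pi}.
\]
Let $m_z(x)=E[Y(z)\mid X=x]$ and $\mu_z=E[Y(z)\mid Z=1]$. The ATT is $\tau=\mu_1-\mu_0$. A model $e_\beta$, $\beta\in\mathbb R^d$, has odds $r_\beta$ and gradient $S_\beta=\nabla_\beta\log r_\beta$. We omit the subscript at the true value $\beta_0$. All our estimators have the form
\begin{equation}\label{eq:ipw}
\hat\tau(\beta)=\frac{\sum_i Z_iY_i}{\sum_i Z_i}-\frac{\sum_i(1-Z_i)r_\beta(X_i)Y_i}{\sum_i(1-Z_i)r_\beta(X_i)}.
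\end{equation}
IPW uses the maximum likelihood estimator $\tilde\beta$. We work with the following assumptions.

\begin{itemize}
\item[(A1)] $(Y(1),Y(0))$ is independent of $Z$ given $X$, and $0<e(X)<1$. Also $E[Y(z)^2\mid Z=1]<\infty$ for $z=0,1$.
\item[(A2)] $e=e_{\beta_0}$. On a ball around $\beta_0$, $\log r_\beta(x)$ is three times continuously differentiable in $\beta$. Its $j$th derivatives, $j=1,2,3$, are bounded by $L(x)^j$, where $L\ge1$ and $E[L^4]<\infty$. The matrix $\mathcal I=E[e(1-e)SS^T]$ is nonsingular, and $\tilde\beta-\beta_0=O_P(N^{-1/2})$.
\item[(A3)] $E[(1-Z)r^2(Y-\mu_0)^2]<\infty$.
\end{itemize}

Assumption (A2) is an explicit set of regularity conditions for M-estimation. It holds for a correct logistic model, where $S=X$, if $E|X|^4<\infty$ and $E[XX^T]$ is nonsingular. Assumption (A3) says that IPW has finite asymptotic variance. It allows $e$ to approach zero and one.

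\subsection{Benchmarks for Efficient Estimation}

Let $\mathcal H$ be the Hilbert space of functions of $X$ with inner product $\langle u,v\rangle=E[e(1-e)uv]$ and norm $\|\cdot\|$. Let $\Pi$ be the orthogonal projection onto the span of the coordinates of $S$. Define
\[
D=m_1-m_0-\tau,\qquad \xi_0=Z(Y-m_1)-(1-Z)r(Y-m_0)+eD .
\]
When the only restriction is the parametric model for $e$, the efficient influence function and the efficiency bound for $\tau$ are
\begin{equation}\label{eq:eif}
\peff=\pi^{-1}\{\xi_0+(Z-e)\Pi D\},\qquad \Veff=E[\peff^2]
\end{equation}
(Chen et al., 2008; see Shu and Tan, 2018, Propositions 1 and 3). Hahn's bound is $\Veff+\pi^{-2}\|D-\Pi D\|^2$. It is strictly larger unless $D$ is linear in $S$. Our proofs use \eqref{eq:eif} only as a definition.

Three more quantities will be needed:
\begin{gather*}
\xi=Z(Y-\mu_1)-(1-Z)r(Y-\mu_0),\\
b=E[(1-Z)r(Y-\mu_0)S]=\pi\,\mathrm{Cov}(S,Y(0)\mid Z=1),\\
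\geff=(1+r)(m_0-\mu_0)+D-\Pi D .
\end{gather*}
Since $r=e+(1-e)r^2$, (A1)--(A3) imply that $E[\xi^2]<\infty$, $\geff\in\mathcal H$ and $\langle S,\geff\rangle=b$.

\section{Adaptive Mixing Methods}

\subsection{Mixing Rules}

Following Definition 1 of JKL, take measurable functions $\theta_1,\theta_0:\mathbb R^p\to[0,1]$. The synthetic group $z$ has density $\theta_zh_1+(1-\theta_z)h_0$, where $h_1$ and $h_0$ are the treated and control densities. In terms of the observed data, a unit enters the synthetic treated and control groups with masses
\[
A_1=\theta_1Z+(1-\theta_1)\rho(1-Z),\qquad A_0=\theta_0Z/\rho+(1-\theta_0)(1-Z).
\]
Nonconstant proportions may change the total masses of the two groups. We allow this and do not renormalize. The original model implies the synthetic odds
\[
r^*_\beta=\frac{e^*_\beta}{1-e^*_\beta}=\frac{q_1}{q_0},\qquad q_1=\theta_1r_\beta+(1-\theta_1)\rho,\qquad q_0=\theta_0r_\beta/\rho+1-\theta_0 .
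\]

\begin{definition}[Mixing Rule]
A \emph{likelihood rule} consists of any pair $(\theta_1,\theta_0)$ and the equation
\begin{equation}\label{eq:lik}
\PN\big[\nabla_\beta\{A_1\log e^*_\beta+A_0\log(1-e^*_\beta)\}\big]=0 .
\end{equation}
A \emph{crossover rule} consists of a pair with $\theta_0\equiv1/2$ and the balance equation
\begin{equation}\label{eq:bal}
\PN\big[(A_1-r^*_\beta A_0)S_\beta\big]=0 .
\end{equation}
For a rule $\vt$ of either kind, replace $\rho$ by its sample version $\hat\rho$, and let $\hat\beta_\vt$ be the root nearest to $\tilde\beta$, or $\tilde\beta$ if there is no unique nearest root. Set $\hat\tau_\vt=\hat\tau(\hat\beta_\vt)$.
\end{definition}

The likelihood rule with $\theta_0=0$ and $\theta_1=1-\delta$, for a constant $\delta\in[0,1)$, is called \emph{simple}. For this rule, \eqref{eq:lik} is the first row of the estimating equation in Theorem 4 of JKL, and $\hat\tau_\vt$ is their MIPW estimator. The case $\delta=0$ is IPW. A crossover rule balances $S_\beta$ between the synthetic groups. Wherever $\theta_1<1/2$, the synthetic treated group has the smaller share of treated units, which explains the name.

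\begin{lemma}[Mixing Reweights the Score]\label{lem:score}
For all $\beta$ and $\rho$, the summands in \eqref{eq:lik} and \eqref{eq:bal} equal $U_\vt=\lambda_\vt S_\beta(Z-e_\beta)$, where, respectively,
\[
\lambda_\vt=\frac{(\theta_1-\theta_0)^2\,r_\beta(1+r_\beta)}{q_0q_1(q_0+q_1)}
\qquad\text{and}\qquad
\lambda_\vt=(2\theta_1-1)\frac{1+r_\beta}{1+r_\beta/\rho}.
\]
In both cases $|\lambda_\vt|\le\max(\rho,1/\rho)$.
\end{lemma}

Unless stated otherwise, $\lambda_\vt$ and $U_\vt$ are evaluated at the true parameters. We call $\vt$ \emph{regular} if $J_\vt=E[\lambda_\vt e(1-e)SS^T]$ is nonsingular. Every simple rule is regular. For a regular rule, define
\[
g_\vt=\lambda_\vt\,S^TJ_\vt^{-1}b,\qquad\text{so that}\qquad \langle S,g_\vt\rangle=b .
\]
For IPW this function is $\gipw=S^T\mathcal I^{-1}b$.

\subsection{ATT Estimation with a Fixed Rule}

For $g\in\mathcal H$, write $V(g)=\Veff+\pi^{-2}\|g-\geff\|^2$.

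\begin{theorem}[Asymptotic Normality of a Fixed Rule]\label{thm:fixed}
Assume (A1) and (A2), and let $\vt$ be regular. Then
\begin{equation}\label{eq:exp}
\hat\tau_\vt=\hat\tau(\beta_0)-\pi^{-1}\PN[(Z-e)g_\vt]+o_P(N^{-1/2}).
\end{equation}
The sequence $\sqrt N(\hat\tau_\vt-\tau)$ is bounded in probability if and only if (A3) holds. In that case it converges in distribution to $N(0,V_\vt)$, where $V_\vt=V(g_\vt)$.
\end{theorem}

We write $V_\delta$ for the variance of a simple rule and $\Vipw=V_0$. Thus $V_\delta$ is the sandwich variance of the observed-data equation of JKL.

Theorem~\ref{thm:fixed} shows that (A3) must be counted among the hypotheses of their Theorem 4. It fails, for example, if $e(X)$ is uniform on $(0,1)$ and $Y(0)$ is independent standard normal noise. By \eqref{eq:exp}, every fixed regular rule is within $O_P(N^{-1/2})$ of IPW. It therefore inherits any stable limit that IPW has at a slower rate.

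\begin{prop}[No Fixed Rule Dominates]\label{prop:nfl}
Fix a law of $(X,Z)$ satisfying (A2), and suppose that the first coordinate of $S$ is $1$. Let $\vt$ and $\vt'$ be regular rules, and let the outcome law range over those satisfying (A1) and (A3). Then either $g_\vt=g_{\vt'}$ for every outcome law, or both $V_\vt/V_{\vt'}$ and $V_{\vt'}/V_\vt$ are unbounded.
\end{prop}

Taking $\vt'$ to be IPW answers the first problem of JKL in the negative. The conclusion holds even for a rule chosen with full knowledge of the law of $(X,Z)$. A guarantee therefore requires some information about the outcomes.

\subsection{The Efficiency Bounds of Mixing}

Let $\Vmix$ be the infimum of $V_\vt$ over all regular likelihood rules. Such rules have $\lambda_\vt\ge0$, so $g_\vt$ lies in one of the closed convex cones
\[
K_c=\{g\in\mathcal H:\ g\,c^TS\ge0\text{ a.s., and }g=0\text{ a.s. on }\{c^TS=0\}\},\qquad c\in\mathbb R^d .
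\]
The next theorem shows that, apart from the constraint $\langle S,g\rangle=b$, this is the only restriction. Its last part uses a nondegeneracy condition.

\begin{itemize}
\item[(A4)] $\gipw(X)\ne0$ almost surely.
\end{itemize}

Consider a logistic model with an intercept whose other covariates have a joint density. There (A4) says only that $b\neq0$, that is, $Y(0)$ is correlated with some covariate among the treated. Some such condition is needed, because $b=0$ gives $V_\vt=\Vipw$ for every regular rule.

\begin{theorem}[Efficiency Bounds of Mixing]\label{thm:bounds}
Assume (A1)--(A3).
\begin{itemize}
\item[(a)] $\Vmix=\inf\{V(g):g\in\bigcup_cK_c,\ \langle S,g\rangle=b\}$. Explicitly, with $v_a=\geff+a^TS$,
\begin{equation}\label{eq:vmix}
\Vmix=\Veff+\frac1{\pi^2}\inf_{c\in\mathbb R^d}\ \sup_{a\in\mathbb R^d}\Big\{\big\|v_a\ind\{v_a\,c^TS\le0\}\big\|^2-\|a^TS\|^2\Big\}.
\end{equation}
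Rules with $\theta_0=0$ and $\theta_1=1-\delta(x)$ suffice to approach $\Vmix$.
\item[(b)] Let $g\in K_c$ satisfy $\langle S,g\rangle=b$ and $g(X)\ne0$ a.s. Then $\Vmix<V(g)$ unless $V(g)=\Veff$.
\item[(c)] Suppose that $P(c^TS=0)=0$ for all $c\ne0$. Then $\Vmix=\Veff$ if and only if $\geff\,c^TS\ge0$ a.s.\ for some $c\ne0$.
\item[(d)] Under (A4), the infimum of $V_\vt$ over regular crossover rules is $\Veff$.
\end{itemize}
\end{theorem}

Under (A4), part (b) shows that mixing strictly improves IPW whenever IPW is inefficient. Parts (a) and (b) also cover every estimator \eqref{eq:ipw} that solves a nonnegatively weighted score equation and has its usual sandwich variance. Entropy balancing and the just-identified covariate balancing propensity score are of this kind, with $\lambda=1+r$ in the logistic model (Zhao and Percival, 2017). So are the estimators based on the tailored losses of Zhao (2019). None of them has a variance below $\Vmix$.

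To illustrate (c), take a logistic model with an intercept, covariates with a density, and a constant treatment effect. Then $\geff$ has the sign of $m_0-\mu_0$. If $m_0$ is any monotone function of a linear index, then $\Vmix=\Veff$. If there is one covariate and $m_0-\mu_0$ changes sign twice, then $\Vmix>\Veff$, and crossover is needed.

\subsection{The Adaptive Mixing Algorithm}

The best rule depends on the unknown distribution. Algorithm~\ref{alg} selects it from a finite set $\mathcal T_N$ using a vanishing fraction of the data. The weights are computed without reference to the outcomes of the units being weighted.

\begin{algorithm}[H]
\caption{Adaptive Mixing}\label{alg}
\begin{algorithmic}[1]
\State Set aside the first $n=\lfloor N/\log N\rfloor$ units as a pilot sample.
\State On the pilot, estimate $\beta_0$ by maximum likelihood, $\pi$ and $\mu_1$ by sample means, and $\mu_0$ by IPW. Substitute these estimates and use pilot averages to obtain $\check\pi,\check\xi,\check U_\vt,\check J_\vt$ and $\check b$.
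\State Call $\vt\in\mathcal T_N$ eligible if $\check J_\vt$ is invertible and $\|\check J_\vt^{-1}\|_{\mathrm{op}}\le\log n$. For each eligible rule compute
\[
\check V_\vt=\check\pi^{-2}\,\Pn\big[(\check\xi-\check b^T\check J_\vt^{-1}\check U_\vt)^2\big].
\]
\State Let $\hat\vt$ minimize $\check V_\vt$, taking IPW if no rule is eligible. Set $\hat V=\check V_{\hat\vt}$.
\State \Return $\hat V$ and $\hat\tau_{\mathrm{AM}}=\hat\tau_{\hat\vt}$, the latter computed on the other $N-n$ units.
\end{algorithmic}
\end{algorithm}

Candidate sets can be specified without knowledge of the distribution. A \emph{step function of level $j$} equals $1$ outside $[-j,j)^p$. Inside, it is constant on dyadic cubes of side $2^{-j}$, with values in $\{2^{-j},2\cdot2^{-j},\dots,1\}$. Let $\Theta_N$ be the set of step functions of the highest level that has at most $\exp(n^{1/4})$ members.

\begin{theorem}[Efficiency of Adaptive Mixing]\label{thm:main}
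Assume (A1)--(A3). Let $\mathcal T_N$ be increasing finite sets of rules that contain IPW and satisfy $\log|\mathcal T_N|=O(n^{1/4})$. Let $V_{\mathcal T}$ be the infimum of $V_\vt$ over the regular rules in $\bigcup_N\mathcal T_N$. Then
\[
\sqrt N(\hat\tau_{\mathrm{AM}}-\tau)\stackrel{d}{\to}N(0,V_{\mathcal T}),\qquad \hat V\stackrel{p}{\to}V_{\mathcal T}.
\]
In particular:
\begin{itemize}
\item[(a)] If $\mathcal T_N$ consists of the simple rules with $\delta\in\{0,2^{-j},\dots,1-2^{-j}\}$, where $j=\lfloor n^{1/4}\rfloor$, then $V_{\mathcal T}=\inf_{0\le\delta<1}V_\delta\le\Vipw$.
\item[(b)] If $\mathcal T_N$ consists of the likelihood rules with $\theta_0=0$ and $\theta_1\in\Theta_N$, then $V_{\mathcal T}=\Vmix$.
\item[(c)] If the crossover rules with $\theta_1\in\Theta_N$ are added to (b), then $V_{\mathcal T}\le\Vmix$. If (A4) also holds, then $V_{\mathcal T}=\Veff$ and
\[
\hat\tau_{\mathrm{AM}}-\tau=\PN[\peff]+o_P(N^{-1/2}).
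\]
\end{itemize}
\end{theorem}

When $V_{\mathcal T}>0$, the interval $\hat\tau_{\mathrm{AM}}\pm z_{1-\alpha/2}(\hat V/N)^{1/2}$ has asymptotic coverage $1-\alpha$. The infimum $V_{\mathcal T}$ need not be attained by any rule, and no uniqueness of a minimizer is assumed.

Part (c) answers the second problem of JKL. Under (A4), no regular estimator has a smaller asymptotic variance. Every estimator with Hahn's variance has a strictly larger one unless $D$ is linear in $S$.

The bound $\Veff$ can be finite when (A3) fails, because it involves $Y-m_0$ in place of $Y-\mu_0$. One might hope that some other estimator is efficient whenever $\Veff<\infty$. This is impossible.

\begin{theorem}[Sharpness of the Moment Condition]\label{thm:sharp}
Fix a law of $(X,Z)$ satisfying (A2), with $X$ nonatomic. Fix a function $B\ge1$ with $E[eB^2]<\infty$. Let $\mathcal P_B$ be the set of unconfounded outcome laws with $|Y(z)|\le B(X)$ for $z=0,1$.
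\begin{itemize}
\item[(a)] If $E[erB^2]<\infty$, then Theorem~\ref{thm:main} applies at every law in $\mathcal P_B$.
\item[(b)] If $E[erB^2]=\infty$, then for every sequence of estimators $\hat\tau_N$ there is a law in $\mathcal P_B$ with $\Veff<\infty$ at which $\sqrt N(\hat\tau_N-\tau)$ is not bounded in probability. This holds even if the law of $(X,Z)$ is known.
\end{itemize}
\end{theorem}

Wang et al.\ (2017) proved a related minimax bound, in which the unfavorable law may change with $N$. Here the law is fixed and, in contrast to Khan and Tamer (2010), its efficiency bound is finite. Finite but unattainable bounds were found for other functionals by Ritov and Bickel (1990).

\section{Study of a Gaussian Design}

The main simulations of JKL use Gaussian covariates, a logistic propensity score and a linear outcome. Up to a rotation of the covariates and a shift of the outcome, such a design is
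\[
X=(1,W),\quad W\sim N(0,I),\quad \log r=\alpha_0+sW_1,\quad Y(z)=\gamma^TW+\tau z+\sigma\varepsilon,
\]
where $\varepsilon$ is independent standard normal noise. Overlap weakens as $s$ grows, and (A1)--(A3) hold for every $s$.

\begin{prop}[Gain under Weakening Overlap]\label{prop:gauss}
Fix $\alpha_0$, $\gamma\ne0$ and $\sigma>0$. Then $\Vmix=\Veff$ for every $s$. As $s\to\infty$,
\[
\frac{\inf_{0\le\delta<1}V_\delta}{\Vipw}\to1,\qquad
\frac{\inf_{0\le\delta<1}V_\delta}{\Vmix}\sim1+\frac{|\gamma|^2+\gamma_1^2s^2}{\sigma^2}.
\]
\end{prop}

Thus the relative benefit of simple mixing disappears as overlap weakens, even with the best $\delta$. The benefit of covariate-dependent mixing diverges whenever there is confounding, that is, whenever $\gamma_1\ne0$. The reason is that a simple rule adjusts for the outcome only in a narrow band of the relevant values of $W_1$.

These statements concern asymptotic variances, so they do not conflict with the gains that JKL observed at $N=1000$. Entropy balancing is also efficient in this linear design. It ceases to be so if $m_0$ is a nonlinear monotone function of $\gamma^TW$, whereas $\Vmix=\Veff$ continues to hold under (A1)--(A3).

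\section{Discussion}

\subsection{Future Work}

Our results are pointwise in the distribution and, like Theorem 4 of JKL, require a correct propensity score model. We do not claim double robustness. We have not studied finite-sample performance, and an exhaustive search over $\Theta_N$ is expensive. Theorem~\ref{thm:main} permits much smaller candidate sets, such as one mixing proportion for each of a few subgroups. It would be useful to learn which small sets capture most of the gain.

\subsection{Conclusion}

Mixing acts by reweighting the score equation of the propensity score model. A fixed rule that helps for some outcomes must harm for others. A rule selected on a small pilot sample attains the best variance in its class. For likelihood rules this variance is \eqref{eq:vmix}. With crossover rules it is, under (A4), the semiparametric efficiency bound.

\appendix
\section*{Supplementary Materials}

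Throughout, $C$ denotes constants that depend on neither $N$ nor the rule.

\section{Proof of Lemma~\ref{lem:score} and a Uniform Expansion}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Put $\Delta=\theta_1-\theta_0$. Checking the cases $Z=0$ and $Z=1$ gives
\[
A_1q_0-A_0q_1=\Delta\{Z-(1-Z)r_\beta\}=\Delta(1+r_\beta)(Z-e_\beta).
\]
Dividing by $q_0$ proves the formula for \eqref{eq:bal}, and the bound is then immediate. The summand in \eqref{eq:lik} is $(A_1q_0-A_0q_1)(q_0+q_1)^{-1}\nabla_\beta\log r^*_\beta$, and
\[
\nabla_\beta\log r_\beta^*=\Big(\frac{\theta_1r_\beta}{q_1}-\frac{\theta_0r_\beta}{\rho q_0}\Big)S_\beta=\frac{\Delta r_\beta}{q_0q_1}S_\beta .
\]
This proves the other formula. Both fractions in parentheses lie in $[0,1]$, so $|\Delta|r_\beta\le q_0q_1$. Both $\theta_1+\theta_0$ and $2-\theta_1-\theta_0$ are at least $|\Delta|$, so $q_0+q_1\ge|\Delta|(1+r_\beta)\min(\rho,1/\rho)$. The bound follows.
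\end{proof}

Each of $r_\beta$, $1+r_\beta$, $q_0$, $q_1$ and $q_0+q_1$ is a nonnegative combination of monomials $r_\beta^i\rho^k$ with $|i|,|k|\le1$. Hence their logarithms have first and second derivatives in $(\log r_\beta,\log\rho)$ bounded by an absolute constant. The corresponding derivatives of $\lambda_\vt$ are therefore at most $C|\lambda_\vt|$. By (A2) and the chain rule, near the true parameters and for all rules,
\begin{equation}\label{eq:env}
|\nabla^j\lambda_\vt|\le CL^j,\qquad|\nabla^jU_\vt|\le CL^{j+1},\qquad j=0,1,2,
\end{equation}
where $\nabla$ acts on $(\beta,\log\rho)$.

Define
\begin{gather*}
T_N(\beta)=\PN[(1-Z)r_\beta(Y-\mu_0)],\qquad Q_N(\beta)=\PN[(1-Z)r_\beta],\\
b_N=\PN[(1-Z)r(Y-\mu_0)S].
\end{gather*}
Then
\begin{equation}\label{eq:ratio}
\hat\tau(\beta)-\tau=\frac{\PN[Z(Y-\mu_1)]}{\PN[Z]}-\frac{T_N(\beta)}{Q_N(\beta)} .
\end{equation}
By unconfoundedness, (A1), (A2) and the Cauchy--Schwarz inequality,
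\[
E[(1-Z)r(1+|Y-\mu_0|)L^2]=E[Z(1+|Y(0)-\mu_0|)L^2]<\infty .
\]
Thus $T_N(\beta_0)\to0$, $Q_N(\beta_0)\to\pi$ and $b_N\to b$ in probability. Also $\max_iL(X_i)=O_P(N^{1/4})$. So, with probability tending to one, $|r_{\beta_0+h}/r-1-S^Th|\le CL^2|h|^2$ for all units and all $|h|\le N^{-2/5}$. Uniformly over these $h$,
\begin{equation}\label{eq:taylor}
T_N(\beta_0+h)=T_N(\beta_0)+b_N^Th+O_P(|h|^2),\qquad Q_N(\beta_0+h)=Q_N(\beta_0)+O_P(|h|).
\end{equation}

\begin{lemma}[Expansion of the Root]\label{lem:root}
Assume (A1) and (A2). Let $\vt=\vt_N$ be nonrandom regular rules with $\|J_\vt^{-1}\|_{\mathrm{op}}=O(\log N)$. Then
\[
\hat\beta_\vt-\beta_0=J_\vt^{-1}\PN[U_\vt]+o_P(N^{-1/2})=O_P(N^{-1/2}\log N).
\]
\end{lemma}

\begin{proof}
Let $\Psi(h)$ be the sample average of $U_\vt$ at $(\beta_0+h,\hat\rho)$. Since $E[Z-e\mid X]=0$, at the true parameters we have $E[U_\vt]=0$, $E[\nabla_\beta U_\vt]=-J_\vt$ and $E[\partial U_\vt/\partial\log\rho]=0$. By \eqref{eq:env} and Chebyshev's inequality, the corresponding sample averages have errors $O_P(N^{-1/2})$. Moreover, $\hat\rho-\rho=O_P(N^{-1/2})$ and $\PN[L^3]=O_P(1)$. Taylor's theorem gives, uniformly on the ball $|h|\le N^{-2/5}$,
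\[
\Psi(h)=\PN[U_\vt]-J_\vt h+O_P(N^{-4/5}),\qquad \nabla\Psi(h)=-J_\vt+O_P(N^{-2/5}).
\]
With probability tending to one, $h\mapsto h+J_\vt^{-1}\Psi(h)$ is therefore a contraction of this ball into itself. Its fixed point is the only root in the ball, and it equals $J_\vt^{-1}\PN[U_\vt]+O_P(N^{-4/5}\log N)$. Both this root and $\tilde\beta-\beta_0$ are $o_P(N^{-2/5})$. Hence it gives the root nearest to $\tilde\beta$ with probability tending to one.
\end{proof}

\section{Proofs for Fixed Rules}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
For a fixed rule, Lemma~\ref{lem:root} gives $h=\hat\beta_\vt-\beta_0=O_P(N^{-1/2})$. By \eqref{eq:ratio}, \eqref{eq:taylor} and $T_N(\beta_0)=o_P(1)$,
\[
\hat\tau_\vt-\hat\tau(\beta_0)=-\pi^{-1}b^Th+o_P(N^{-1/2}).
\]
Since $b^TJ_\vt^{-1}U_\vt=(Z-e)g_\vt$, this proves \eqref{eq:exp}.

It follows that $\sqrt N(\hat\tau_\vt-\tau)=O_P(1)$ if and only if $\sqrt N\,T_N(\beta_0)=O_P(1)$. By the classical converse of the central limit theorem, this forces (A3). To recall the argument, symmetrize the summands. A sum of independent symmetric variables exceeds any level in absolute value with at least half the probability that the sum of their truncations does. If the variance were infinite, the normalized truncated sums would have normal limits of arbitrarily large variance, contradicting tightness.

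Under (A3), \eqref{eq:exp} and \eqref{eq:ratio} show that $\hat\tau_\vt$ has influence function $\pi^{-1}\{\xi-(Z-e)g_\vt\}$. The identity $Z-(1-Z)r=(1+r)(Z-e)$ gives
\[
\xi=\xi_0+(Z-e)\{D+(1+r)(m_0-\mu_0)\}.
\]
Therefore
\begin{equation}\label{eq:pyth}
\xi-(Z-e)g_\vt=\pi\peff+(Z-e)(\geff-g_\vt).
\end{equation}
The variable $\xi_0$ is uncorrelated with $(Z-e)u$ for every $u\in\mathcal H$. Also $\langle S,\geff-g_\vt\rangle=0$, so $\langle\Pi D,\geff-g_\vt\rangle=0$. The two terms on the right of \eqref{eq:pyth} are thus uncorrelated, and the variance is $V(g_\vt)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nfl}]
The functions $g_\vt$ and $g_{\vt'}$ depend on the outcome law only through $b$, whose first coordinate is zero. Suppose that they differ for some such $b$. Define a new outcome law by
\[
Y(1)=Y(0)=(1-e)(g_\vt+\sigma\varepsilon),
\]
with $\varepsilon$ independent standard normal. It satisfies (A1) and (A3). It has $\pi\mu_0=\langle1,g_\vt\rangle=0$ and $D=0$. Hence $\geff=g_\vt$, and $b$ is unchanged. Now $V_\vt=\Veff$ is a positive constant times $\sigma^2$, whereas $V_{\vt'}\ge\pi^{-2}\|g_\vt-g_{\vt'}\|^2>0$. Let $\sigma\to0$, and then exchange the two rules.
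\end{proof}

\section{Proof of Theorem~\ref{thm:bounds}}

The following lemma passes to bounded multipliers while keeping the linear constraint exact.

\begin{lemma}[Constrained Approximation]\label{lem:approx}
Let $u,v\in\mathcal H$, with $v=0$ a.s.\ on $\{u=0\}$. There are bounded functions $k_j$ such that $k_ju\to v$ in $\mathcal H$ and $\langle S,k_ju\rangle=\langle S,v\rangle$. If $uv\ge0$, they can be taken nonnegative.
\end{lemma}

\begin{proof}
The sets $\Omega_j=\{|v|\le j|u|\}$ increase to a set of probability one. The subspaces
\[
\mathcal W_j=\{\langle S,\chi v\rangle:\ \chi\text{ bounded and zero off }\Omega_j\}\subseteq\mathbb R^d
\]
increase, so they are constant from some index $j_0$ on. The vector
\[
y_j=\langle S,v\ind_{\Omega_j^c}\rangle=\lim_{m\to\infty}\langle S,v\ind_{\Omega_m\setminus\Omega_j}\rangle
\]
belongs to $\mathcal W_{j_0}$, and $y_j\to0$. Fix bounded preimages of a basis of $\mathcal W_{j_0}$. Their linear combinations give functions $\chi_j$, zero off $\Omega_{j_0}$, with $\langle S,\chi_jv\rangle=y_j$ and $\sup|\chi_j|\to0$. For large $j$, take $k_j=(\ind_{\Omega_j}+\chi_j)v/u$, with $0/0=0$.
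\end{proof}

For bounded $\lambda$, put $J[\lambda]=E[\lambda e(1-e)SS^T]$. When this matrix is invertible, put $g[\lambda]=\lambda S^TJ[\lambda]^{-1}b$. Multiplying $\lambda$ by a positive constant does not change $g[\lambda]$.

\medskip\noindent\textit{Part (a).}
A regular likelihood rule has $g_\vt\in K_c$ for $c=J_\vt^{-1}b$, and $\langle S,g_\vt\rangle=b$. So $\Vmix$ is at least the stated infimum.

Conversely, we show that any $g\in K_c$ with $\langle S,g\rangle=b$ is a limit of functions $g_\vt$. By Lemma~\ref{lem:approx}, it suffices to treat $g=k\,c^TS$ with $k\ge0$ bounded and $J[k]c=b$. After a linear change of parameter, $\mathcal I$ is the identity. As $t\downarrow0$, the vector
\[
J[k+t]^{-1}b=(J[k]+t\mathcal I)^{-1}J[k]c
\]
tends to the projection $c'$ of $c$ onto the range of $J[k]$. Since $(c-c')^TJ[k](c-c')=0$ and $k\ge0$, we have $k\,(c-c')^TS=0$ a.s. Hence $g[k+t]\to g$.

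When $\theta_0=0$ and $\theta_1>0$, Lemma~\ref{lem:score} gives
\[
\lambda_\vt=\frac{r(1+r)}{\{r+\rho(\theta_1^{-1}-1)\}\{r+\rho(\theta_1^{-1}-1)+\theta_1^{-1}\}} .
\]
For each $x$, this is a continuous increasing bijection from $\theta_1\in(0,1]$ onto $(0,1]$. A positive multiple of $k+t$ is therefore $\lambda_\vt$ for a measurable rule with $\theta_0=0$. This proves the first and last assertions.

To obtain \eqref{eq:vmix}, fix $c$ and define
\[
\phi(y)=\inf\{\|g-\geff\|^2:\ g\in K_c,\ \langle S,g-\geff\rangle=y\},\qquad y\in\mathbb R^d,
\]
with $\inf\emptyset=\infty$. This function is proper and convex. It is lower semicontinuous because $K_c$ is weakly closed, bounded sequences in $\mathcal H$ have weakly convergent subsequences, and the norm is weakly lower semicontinuous. By the Fenchel--Moreau theorem,
\[
\phi(0)=\sup_a\inf_y\{\phi(y)-2a^Ty\}=\sup_a\Big\{\inf_{g\in K_c}\|g-v_a\|^2-\|a^TS\|^2\Big\}.
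\]
The inner infimum is attained pointwise by $g=v_a\ind\{v_a\,c^TS>0\}$. Taking the infimum over $c$ gives \eqref{eq:vmix}.

\medskip\noindent\textit{Part (b).}
Suppose that $v=\geff-g$ is not zero in $\mathcal H$. Lemma~\ref{lem:approx} with $u=g$ gives a bounded $k$ with $\langle S,kg\rangle=0$ and $\langle v,kg\rangle>0$. For small $t>0$, the function $(1+tk)g$ lies in $K_c$, satisfies the constraint, and is strictly closer to $\geff$ than $g$ is. Now apply (a).

\medskip\noindent\textit{Part (c).}
The sign condition gives $\geff\in K_c$, and then $\Vmix=\Veff$ by (a). Conversely, if $\Vmix=\Veff$, there are $g_j\in K_{c_j}$ with $g_j\to\geff$. Since $K_0=\{0\}$ is contained in every cone, we may take $|c_j|=1$. Along a subsequence, $c_j\to c\neq0$ and $g_j\to\geff$ a.s. Thus $\geff\,c^TS\ge0$ a.s.

\medskip\noindent\textit{Part (d).}
Let $c=\mathcal I^{-1}b$, so that $c^TS=\gipw\ne0$ a.s. Lemma~\ref{lem:approx} gives a bounded $k$ with $J[k]c=b$ and with $k\,c^TS$ arbitrarily close to $\geff$. Put $\lambda_t=(1-t)k+t$. Then $J[\lambda_t]c=b$ for every $t$. The polynomial $t\mapsto\det J[\lambda_t]$ is nonzero at $t=1$, so it is nonzero for all sufficiently small $t>0$. For these $t$ we have $g[\lambda_t]=\lambda_t\,c^TS$, which tends to $k\,c^TS$ as $t\downarrow0$.

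Finally, $(1+r)/(1+r/\rho)\ge\min(1,\rho)$. Every measurable function bounded in absolute value by $\min(1,\rho)$ is therefore $\lambda_\vt$ for a crossover rule. This applies to a positive multiple of $\lambda_t$. \qed

\section{Proof of Theorem~\ref{thm:main}}

\noindent\textit{Step 1: the pilot estimates the variances uniformly.}
Put $c_\vt=J_\vt^{-1}b$, $M_\vt=E[\xi U_\vt]$ and $\Sigma_\vt=E[U_\vt U_\vt^T]$. Then
\begin{equation}\label{eq:quad}
\pi^2V_\vt=E[\xi^2]-2c_\vt^TM_\vt+c_\vt^T\Sigma_\vt c_\vt,
\end{equation}
and $\check V_\vt$ satisfies the pilot version of this identity. We claim that the pilot estimates of $J_\vt$, $M_\vt$, $\Sigma_\vt$ and $b$ have errors $O_P(n^{-1/8})$, uniformly over $\mathcal T_N$.

First evaluate their summands at the true parameters. Every entry is bounded by $F=C(|\xi|L+L^2)$, and $E[F^{4/3}]<\infty$ by H\"older's inequality. For any $K$ functions with $|f_k|\le F$, symmetrization and the sub-Gaussian maximal inequality give
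\begin{align*}
E\max_{k\le K}\big|\Pn[f_k]-E[f_k]\big|
&\le\frac{2\sqrt{2\log 2K}}{n}\,E\Big[\Big(\sum_{i\le n}F_i^2\Big)^{1/2}\Big]\\
&\le2\sqrt{2\log2K}\;n^{-1/4}\,(E[F^{4/3}])^{3/4}.
\end{align*}
The last step bounds the $\ell_2$ norm by the $\ell_{4/3}$ norm and applies Jensen's inequality. With $\log K=O(n^{1/4})$, the bound is $O(n^{-1/8})$.

Next substitute the estimated parameters. All have errors $O_P(n^{-1/2})$; for $\mu_0$ this follows from \eqref{eq:taylor} and (A3). By \eqref{eq:env} and $\max_{i\le n}L(X_i)=O_P(n^{1/4})$, simultaneously for all pilot units and all rules,
\[
|\check U_\vt-U_\vt|\le O_P(n^{-1/2})L^2,\qquad
|\check\xi-\xi|\le O_P(n^{-1/2})\{|\xi|L+1+(1-Z)r\}.
\]
The summand of $b$ is $-(1-Z)\xi S$, and the summand of $J_\vt$ has derivative at most $CL^3$. Consequently, each of the four summands changes by at most
\[
O_P(n^{-1/2})\{|\xi|L^2+L^3+(1-Z)rL\}.
\]
The expression in braces is integrable, which proves the claim.

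Integrability of $(1-Z)r$ gives $\max_{i\le n}(1-Z_i)r(X_i)=o_P(n)$, and hence $\Pn[(1-Z)r^2]=o_P(n)$. Thus
\[
\Pn[(\check\xi-\xi)^2]\le O_P(n^{-1})\Big\{\max_{i\le n}L(X_i)^2\,\Pn[\xi^2]+1+\Pn[(1-Z)r^2]\Big\}=o_P(1),
\]
and $\Pn[\check\xi^2]\to E[\xi^2]$ in probability.

By the claim, with probability tending to one every eligible rule is regular and has $\|J_\vt^{-1}\|_{\mathrm{op}}\le2\log n$. Uniformly over eligible rules, $\check J_\vt^{-1}\check b-c_\vt=O_P(n^{-1/8}\log^2n)$ and $V_\vt=O(\log^2n)$. Since $\check\pi-\pi=O_P(n^{-1/2})$, \eqref{eq:quad} yields
\[
\max_{\vt\text{ eligible}}|\check V_\vt-V_\vt|=o_P(1).
\]
Each fixed regular rule in $\bigcup_N\mathcal T_N$ is eligible with probability tending to one. Hence both $V_{\hat\vt}$ and $\hat V$ converge in probability to $V_{\mathcal T}$.

\medskip\noindent\textit{Step 2: the limit distribution.}
Let $\mathcal G_N$ be the set of regular rules in $\mathcal T_N$ with $\|J_\vt^{-1}\|_{\mathrm{op}}\le2\log n$ and $V_\vt\le V_{\mathcal T}+\epsilon_N$. By Step 1, we can choose $\epsilon_N\to0$ so that $P(\hat\vt\in\mathcal G_N)\to1$. A limit that holds along every nonrandom sequence $\vt_N\in\mathcal G_N$ holds uniformly over $\mathcal G_N$. It then holds for $\hat\vt$, which is independent of the remaining $N'=N-n$ units. So fix such a sequence and write $g_N=g_{\vt_N}$. Since $V(g_N)\to V_{\mathcal T}$, the norms $\|g_N\|$ are bounded.

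The maximal inequality of Step 1, with $K=d$, gives $b_{N'}-b=O_P(N^{-1/4})$. By Lemma~\ref{lem:root} and \eqref{eq:taylor},
\[
T_{N'}(\hat\beta_{\vt_N})=T_{N'}(\beta_0)+\mathbb P_{N'}[(Z-e)g_N]+o_P(N^{-1/2})=O_P(N^{-1/2}),
\]
and $Q_{N'}(\hat\beta_{\vt_N})\to\pi$ in probability. By \eqref{eq:ratio},
\[
\hat\tau_{\vt_N}-\tau=\pi^{-1}\mathbb P_{N'}[\zeta_N]+o_P(N^{-1/2}),\qquad \zeta_N=\xi-(Z-e)g_N .
\]
Here $E[\zeta_N]=0$ and $E[\zeta_N^2]\to\pi^2V_{\mathcal T}$. Since $|g_N|\le CL\log N$, for every $t>0$,
\[
E\big[\zeta_N^2\ind\{|\zeta_N|>t\sqrt N\}\big]\le4E\big[\xi^2\ind\{|\xi|>t\sqrt N/2\}\big]+\frac{16E[g_N^4]}{t^2N}\to0 .
\]
The Lindeberg--Feller theorem and $N'/N\to1$ give the normal limit.

If $V_{\mathcal T}=\Veff$, then $\|g_N-\geff\|\to0$. By \eqref{eq:pyth} and Chebyshev's inequality, $\pi^{-1}\mathbb P_{N'}[\zeta_N]=\mathbb P_{N'}[\peff]+o_P(N^{-1/2})$. Because $n=o(N)$, we may replace $\mathbb P_{N'}$ by $\PN$.

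\medskip\noindent\textit{Step 3: the three candidate sets.}
Under any law of $X$, every measurable $\theta_1:\mathbb R^p\to[0,1]$ is a limit in probability of step functions. Each step function belongs to $\Theta_N$ for all large $N$. Keep $\theta_0$ and the kind of rule fixed along such an approximating sequence. Then $\lambda_\vt$ converges in probability and is uniformly bounded, so $J_\vt$ converges. If the limiting rule is regular, the approximating rules are eventually regular. Their functions $g_\vt$ converge in $\mathcal H$ by dominated convergence, and so their variances converge. The same argument applies to dyadic approximations of a constant $\delta$, which proves (a). Parts (b) and (c) follow from parts (a) and (d) of Theorem~\ref{thm:bounds}. \qed

\section{Proof of Theorem~\ref{thm:sharp}}

Part (a) follows from $|Y-\mu_0|\le(1+|\mu_0|)B$ and $(1-e)r^2=er$.

For (b) we combine a two-point bound with a standard Baire category argument. Let $\mathcal U=\{u:|u|\le1\}$, with the weak topology of $L^2(P_X)$. It is compact and metrizable. Under the law $P_u$, let $Y(1)=0$, and let $Y(0)=\pm B(X)$ with probabilities $\{1\pm u(X)\}/2$. The ATT is $\tau(u)=-\pi^{-1}E[eBu]$, which is continuous in $u$.

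The density of the sample relative to the case $u=0$ is $\prod_i\{1+\mathrm{sign}(Y_i)u(X_i)\}$, and it is at most $2^N$. Its integral against a product of square-integrable functions of single observations is continuous in $u$. Such products span a dense subspace of $L^2$. Thus, for fixed $N$, the probability of any fixed event is continuous in $u$. Together with continuity of $\tau(u)$, this makes $u\mapsto P_u(\sqrt N|\hat\tau_N-\tau(u)|>K)$ lower semicontinuous. Hence the sets
\[
\mathcal F_K=\Big\{u\in\mathcal U:\ \sup_NP_u\big(\sqrt N|\hat\tau_N-\tau(u)|>K\big)\le\tfrac18\Big\},\qquad K=1,2,\dots,
\]
are closed.

Suppose that $\mathcal F_K$ has nonempty interior. By scaling, the interior contains some $u$ with $|u|\le1-t$ and $t\in(0,1)$. Put $v=rB\,\ind\{rB\le M\}$ and
\[
\sigma_M^2=E[(1-e)v^2]=E[eBv].
\]
By hypothesis $\sigma_M\to\infty$ as $M\to\infty$. Fix $M$ with $\sqrt{t/2}\,\sigma_M>2\pi K$, and put $u_N=u+\sqrt{t/(2N)}\,v/\sigma_M$. For large $N$, $u_N$ lies in $\mathcal F_K$.

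The $\chi^2$ divergence of one observation under $u_N$ from one under $u$ is
\[
E\Big[(1-e)\frac{(u_N-u)^2}{1-u^2}\Big]\le\frac1{2N}.
\]
The total variation distance between the two samples is therefore at most $\frac12\{\exp(1/2)-1\}^{1/2}<\frac12$. On the other hand, $\sqrt N|\tau(u_N)-\tau(u)|>2K$. The event $\{\sqrt N|\hat\tau_N-\tau(u)|\le K\}$ then has probability at least $7/8$ under $u$ and at most $1/8$ under $u_N$. This is a contradiction, so every $\mathcal F_K$ is nowhere dense.

The set $\{u:|u|=1\text{ a.s.}\}=\bigcap_k\{u:E[u^2]>1-1/k\}$ is a $G_\delta$ in $\mathcal U$, because the norm is weakly lower semicontinuous. It is also dense. Indeed, since $X$ is nonatomic, Lyapunov's convexity theorem gives a $\pm1$-valued function that matches any finitely many integrals of a given $u\in\mathcal U$. By Baire's theorem, some $u$ with $|u|=1$ lies in no $\mathcal F_K$. Under this $P_u$, $\sqrt N(\hat\tau_N-\tau)$ is not bounded in probability. Both potential outcomes are functions of $X$, so $\xi_0=eD$ and $\Veff\le\pi^{-2}E[eD^2]<\infty$. \qed

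\section{Proof of Proposition~\ref{prop:gauss}}

Here $D=0$ and $\geff=(1+r)F$, where $F=\gamma^TW-\mu_0$ is affine. Theorem~\ref{thm:bounds}(c) gives $\Vmix=\Veff$, and \eqref{eq:eif} gives $\pi^2\Veff=\sigma^2E[r]$.

Define $\tilde E[\,\cdot\,]=E[r\,\cdot\,]/E[r]$, and let $\|\cdot\|_*$ be the corresponding $L^2$ norm. Under $\tilde E$, the vector $R=W-(s,0,\dots,0)$ is standard normal. As $s\to\infty$, $\pi\to1/2$ and $\mu_0=\gamma_1E[W_1\mid Z=1]$ stays bounded. Hence
\[
\|F\|_*^2=|\gamma|^2+(\gamma_1s-\mu_0)^2\sim|\gamma|^2+\gamma_1^2s^2 .
\]
For a simple rule, put $a=\delta\rho/(1-\delta)$. Lemma~\ref{lem:score} and Theorem~\ref{thm:fixed} give
\[
\frac{V_\delta}{\Veff}=1+\frac{\|F-G_\delta\|_*^2}{\sigma^2},\qquad
G_\delta=\omega\cdot(\text{an affine function of }R),\qquad
\omega=\frac{r}{(r+a)(r+1+a/\pi)} .
\]
Since $\gipw=\Pi\geff$, we have $\|F-G_0\|_*\le\|F\|_*$. It therefore suffices to prove that
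\begin{equation}\label{eq:angle}
\tilde E[FH]=o(\|F\|_*)
\end{equation}
uniformly over $\delta$ and over functions $H$ with $\|H\|_*=1$ that equal $\omega$ times an affine function. Indeed, \eqref{eq:angle} implies $\inf_\delta\|F-G_\delta\|_*^2\ge\{1-o(1)\}\|F\|_*^2$, and both claims follow.

Fix $K\ge1$. On $\{|R_1|\le K\}$ we have $\log r=\alpha_0+s^2+sR_1\ge0$ for large $s$. There $\omega$ is within absolute constant factors of $r/(r+a)^2$, and hence of $\min(r/a^2,1/r)$. On this set, the last function is proportional to $\exp(-s|R_1-u|)$ for some $u\in[-K,K]$. So, within absolute constant factors,
\[
|H|\asymp A\exp(-s|R_1-u|)\,|\ell(R)|\qquad\text{on }\{|R_1|\le K\},
\]
where $A>0$ and $\ell$ is affine with $\|\ell\|_*=1$.

Take an interval in $[-K,K]$ of length $1/s$ that contains $u$, and let $t$ be its midpoint. Write $\ell=\ell_0+\sum_{j\ge1}\ell_jR_j$. The integral of $\ell^2$ over the event that $R_1$ lies in this interval is at least
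\[
\frac{c_K}{s}\Big\{(\ell_0+\ell_1t)^2+\frac{\ell_1^2}{12s^2}+\sum_{j\ge2}\ell_j^2\Big\}\ge\frac{c_K'}{s^3},
\]
where $c_K,c_K'>0$ depend only on $K$. Since $\|H\|_*=1$, it follows that $A\le C_Ks^{3/2}$.

Let $\Omega=\{|R_1|>K\}\cup\{|R_1-u|\le s^{-1/2}\}$. Then $\|H\ind_{\Omega^c}\|_*\le C_Ks^{3/2}\exp(-\sqrt s)$. Because $F$ is Gaussian, $\tilde E[F^4]\le3\|F\|_*^4$. The Cauchy--Schwarz inequality now gives
\[
\frac{|\tilde E[FH]|}{\|F\|_*}\le C_Ks^{3/2}\exp(-\sqrt s)+3^{1/4}\big\{P(|N(0,1)|>K)+s^{-1/2}\big\}^{1/4}.
\]
Letting $s\to\infty$ and then $K\to\infty$ proves \eqref{eq:angle}. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Cao, W., Tsiatis, A. A., and Davidian, M. (2009). Improving efficiency and robustness of the doubly robust estimator for a population mean with incomplete data. \textit{Biometrika}, 96:723--734.

Chen, X., Hong, H., and Tarozzi, A. (2008). Semiparametric efficiency in GMM models with auxiliary data. \textit{Annals of Statistics}, 36:808--843.

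Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \textit{Econometrics Journal}, 21:C1--C68.

Crump, R. K., Hotz, V. J., Imbens, G. W., and Mitnik, O. A. (2009). Dealing with limited overlap in estimation of average treatment effects. \textit{Biometrika}, 96:187--199.

Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273.

Fan, J., Imai, K., Lee, I., Liu, H., Ning, Y., and Yang, X. (2021). Optimal covariate balancing conditions in propensity score estimation. arXiv:2108.01255.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \textit{Econometrica}, 66:315--331.

Hainmueller, J. (2012). Entropy balancing for causal effects. \textit{Political Analysis}, 20:25--46.

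Hirano, K., Imbens, G. W., and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. \textit{Econometrica}, 71:1161--1189.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \textit{Annals of Statistics}, 49:3206--3227.

Imai, K. and Ratkovic, M. (2014). Covariate balancing propensity score. \textit{Journal of the Royal Statistical Society, Series B}, 76:243--263.

Jang, J., Kim, S., and Lee, K. (2024). Mixing samples to address weak overlap in causal inference. arXiv:2411.10801.

Katsumata, H. (2020). Navigated weighting to improve inverse probability weighting for missing data problems and causal inference. arXiv preprint.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \textit{Econometrica}, 78:2021--2042.

Kono, H. (2023). Semiparametric efficiency gains from parametric restrictions on propensity scores. arXiv:2306.04177.

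Li, F., Morgan, K. L., and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. \textit{Journal of the American Statistical Association}, 113:390--400.

Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. \textit{Journal of the American Statistical Association}, 115:1851--1860.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. \textit{Annals of Statistics}, 18:925--938.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \textit{Journal of the American Statistical Association}, 89:846--866.

Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. \textit{Biometrika}, 70:41--55.

Rubin, D. B. and van der Laan, M. J. (2008). Empirical efficiency maximization: improved locally efficient covariate adjustment in randomized experiments and survival analysis. \textit{International Journal of Biostatistics}, 4(1).

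Shu, H. and Tan, Z. (2018). Improved estimation of average treatment effects on the treated: local efficiency, double robustness, and beyond. arXiv:1808.01408.

Wang, Y.-X., Agarwal, A., and Dud\'ik, M. (2017). Optimal and adaptive off-policy evaluation in contextual bandits. \textit{International Conference on Machine Learning}. arXiv:1612.01205.

Yamada, M., Suzuki, T., Kanamori, T., Hachiya, H., and Sugiyama, M. (2013). Relative density-ratio estimation for robust distribution comparison. \textit{Neural Computation}, 25:1324--1370.

Zhao, Q. (2019). Covariate balancing propensity score by tailored loss functions. \textit{Annals of Statistics}, 47:965--993.

Zhao, Q. and Percival, D. (2017). Entropy balancing is doubly robust. \textit{Journal of Causal Inference}, 5(1).

\endgroup
\end{document}
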